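# Finite termination of the simplicial algorithm with ω-k-section is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplicial algorithm for strictly convex maximization converges under the ω-k-section rule of Kuno-Ishihama [7], but with zero tolerance it may or may not stop. We show that no algorithm can tell which. Suppose that arithmetic is exact and the relaxed problems return basic solutions. Then, for each $k\ge2$ and also for the usual ω-subdivision, termination with zero tolerance is undecidable on rational, strictly convex quadratic programs of a fixed dimension depending only on $k$. Dimension 53 suffices for ω-bisection, ω-trisection and ω-subdivision. Consequently, the length of a terminating run has no computable upper bound.

**Key words:** Global optimization, strictly convex maximization, simplicial algorithm, ω-subdivision, finite termination, undecidability.

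## 1 Introduction

The simplicial algorithm of Horst [3] maximizes a convex function over a polytope by branch-and-bound, with one linear program for each simplex of a partition. Under the ω-subdivision rule, which goes back to the conical algorithm of Tuy [11], each simplex is split at the solution of its linear program. Locatelli-Raber [8] proved convergence under this rule. Kuno-Buckland [6] gave another proof and introduced ω-bisection. Kuno-Ishihama [7] then placed both rules in one family, ω-k-section, and Kuno [5] later modified the bounding process further.

For zero tolerance, the convergence theorem of [7] is a dichotomy: the algorithm either stops with an optimal solution or approaches the optimal set forever. For ω-subdivision, Locatelli-Raber [8] showed by an example that the second case occurs. In [9], they excluded it under two conditions on the vertices of the initial simplex, one being that each vertex violates at most one constraint. It is natural to ask for a criterion that separates the two cases exactly, at least for quadratic objective functions.

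In this paper, we prove that there is no decidable criterion, whichever $k$ is used. From each input of a two-counter machine, we construct a strictly convex quadratic program, of a dimension depending only on $k$, on which the exact algorithm stops if and only if the machine halts. Maximizing a convex function over a polytope is of course decidable, and the optimal solution of our program is even known in advance. The undecidability is created by the subdivision process.

Simulating machines by piecewise linear maps is a standard technique (see, e.g., Koiran-Cosnard-Garzon [4]). That an optimization algorithm can be harder to predict than its problem is to solve is known for the simplex method, from Disser-Skutella [1] and Fearnley-Savani [2]. We know of no earlier undecidability result for the simplicial algorithm.

In Section 2, we specify the algorithm and derive a condition for termination. In Section 3, we encode the machine in a sequence of points, around which we build a quadratic program in Section 4. In Section 5, we show that the algorithm reproduces the sequence and prove the main theorem. Section 6 comments on its scope.

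## 2 The simplicial algorithm and its infinite branches

We consider the problem of maximizing a strictly convex quadratic function $f$ over a polytope $D\subset\mathbb R^n$, and denote the optimal value by $f^*$. An *instance* consists of $f$, $D$, an interior point $o$ of $D$, and an $n$-simplex $\Delta^1\supset D$ on which $f$ is positive. All data are rational. After translating $o$ to the origin, an instance satisfies all the assumptions of [7].

OUTLINE OF THE ALGORITHM

For a simplex $\Delta\subset\Delta^1$, let $g$ be the affine function that agrees with $f$ at the vertices $v$ of $\Delta$. The relaxed problem of [7] is

$$
(\mathrm{PL})\quad\left|\begin{array}{ll}
\text{maximize}&\sum_v\lambda_vf(v)-M\tau\\
\text{subject to}&\sum_v\lambda_vv+\tau o\in D,\quad \sum_v\lambda_v+\tau=1,\quad\lambda\ge0,\quad\tau\ge0 .
\end{array}\right.
$$

Here $M$ is any constant admitted in Section 3 of [7]. In particular, $M\ge\max_{\Delta^1}f$, and $f((1-\tau)x+\tau o)\ge f(x)-M\tau$ for $x\in\Delta^1$ and $\tau\in[0,1]$.

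We assume that (PL) is solved exactly and returns a basic solution $(\lambda,\tau)$, i.e., an extreme point of its feasible set. Let $\beta$ be the optimal value, $\omega=\sum_v\lambda_vv+\tau o$, and $J=\{v\mid\lambda_v>0\}$. For $K\subset J$, let

$$
u_K=\frac{\sum_{v\in K}\lambda_vv}{\sum_{v\in K}\lambda_v},\qquad \rho_K=\min_{v\in K}\|v-u_K\|,
$$

where the norm is Euclidean. The ω-k-section rule chooses a set $K$ of $\min\{k,|J|\}$ vertices with the largest $\rho_K$. Each child of $\Delta$ is obtained by replacing one member of $K$ with $u_K$. We write $k=\infty$ for ω-subdivision, where $K=J$.

The algorithm repeatedly selects a simplex with the largest $\beta$, subdivides it, and updates the incumbent with the points $\omega$ of the children. Ties are broken arbitrarily. *Zero tolerance* means that a simplex is discarded when $\beta$ does not exceed the incumbent value, as in Section 2 of [7]. (If equality did not suffice for discarding, the algorithm could never stop.) In [7], a simplex is also discarded when $\tau$ exceeds a threshold in $(0,1)$, which happens only if it misses $D$. The algorithm stops when no simplex is left.

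We also cover the *classical algorithm*, in which $k=\infty$, $\tau$ is fixed at zero, and simplices missing $D$ are discarded.

Every selected simplex satisfies $\beta\ge f^*$ and $\beta>f(\omega)$, and the latter implies $|J|\ge2$. A *branch* is an infinite sequence of selected simplices $\Delta^i$, each a child of its predecessor. By König's lemma, a run that does not stop has a branch.

BEHAVIOR OF BRANCHES

We call barycentric coordinates *weights*. The *support* of a point is the set of vertices on which it has positive weight. A subdivision merges part of a support into one vertex, in the following sense.

**Lemma 2.1.** *Suppose $\tau=0$. For $v\in J$, let $\chi_v(x)$ be the weight of $x$ on $v$ divided by $\lambda_v$. In the child where $u=u_K$ replaces $\bar v\in K$, the point $\omega$ has support $(J\setminus K)\cup\{u\}$, and its weight on $u$ is $\sum_{v\in K}\lambda_v$. For $v\in J\setminus K$, both $\lambda_v$ and $\chi_v$ are unchanged, while $\chi_u=\chi_{\bar v}$. The function $g$ becomes*

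$$
g-\Gamma\chi_{\bar v},\qquad\text{where }\ \Gamma=\sum_{v\in K}\lambda_v\,(f(v)-f(u)).
$$

*Proof.* Eliminate $\bar v$ using the definition of $u$. A point $x$ then has weight $\chi_{\bar v}(x)\sum_{v\in K}\lambda_v$ on $u$, and weight

$$
\lambda_v\,(\chi_v(x)-\chi_{\bar v}(x))\quad\text{on } v\in K\setminus\{\bar v\}.\tag{1}
$$

Its other weights are unchanged. The formula for $g$ is checked at the vertices of the child. □

**Lemma 2.2.** *Suppose that the optimal solution $x^*$ is unique. Every branch has a subsequence along which $\beta^i\to f^*$ and $x^i:=\sum_v\lambda_v^iv/(1-\tau^i)\to x^*$.*

*Proof.* For (PL), Lemma 4.2 and the proof of Lemma 4.3 in [7] give a subsequence along which

$$
\tau^i\to\tau^0<1,\qquad x^i\to v^0,\qquad \sum_v\lambda^i_vf(v)\to(1-\tau^0)f(v^0).
$$

With $\omega^0=(1-\tau^0)v^0+\tau^0o\in D$, we have

$$
f^*\le\lim\beta^i=(1-\tau^0)f(v^0)-M\tau^0\le f(\omega^0)-\tau^0f(v^0).
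$$

Hence $\tau^0=0$, $v^0=x^*$ and $\beta^i\to f^*$.

For the classical algorithm, the assertion is a form of the convergence theorem of [8], and we include a short argument. It suffices to refute the existence of $\varepsilon_0>0$ with $\beta^i-f(\omega^i)\ge\varepsilon_0$ for all $i$. Call a vertex *temporary* if it is eventually replaced. Renumber the branch so that its first member already has all the other vertices, and let $m(x)$ be the total weight of $x$ on the temporary vertices of that member. Let $\Lambda_i>0$ be the total weight of $\omega^i$ on the temporary vertices of $\Delta^i$.

For fixed $h$ and large $i$, each temporary vertex of $\Delta^i$ is some $\omega^{h'}$ with $h'\ge h$. Therefore

$$
\beta^h\ge g^h(\omega^i)\ge\beta^i+\varepsilon_0\Lambda_i .
$$

Since $\beta^i$ decreases to a limit $\beta^\infty$, we get $m(\omega^i)\le\Lambda_i\to0$. At feasible points of the first member with $m=0$, all $g^i$ agree and are at most $\beta^\infty$. Checking vertices, we find a constant $c_0$ such that $g^1\le\beta^\infty+c_0m$ on the feasible part of that member. Thus, for large $i$,

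$$
\varepsilon_0\Lambda_i\le c_0\,m(\omega^i)\le c_0\Lambda_i\max_v m(v),
$$

where $v$ ranges over the temporary vertices of $\Delta^i$. This maximum tends to zero, a contradiction. □

**Lemma 2.3.** *Suppose in addition that $D=\Delta^1\cap C$ for a polyhedral cone $C$ with apex $x^*$. Then every member of a branch contains $x^*$, and none has $x^*$ on an edge or as a vertex.*

*Proof.* The first claim follows from Lemma 2.2. Let $\lambda^*$ be the weights of $x^*$ in $\Delta^i$. If the support of $x^*$ lies in $J^i$, then $(1+h)(\lambda^i,\tau^i)-h(\lambda^*,0)$ is feasible for all small $|h|$, because $C$ is a cone. Since the solution is basic,

$$
\text{the support of }x^*\text{ lies in }J^i\quad\Longrightarrow\quad(\lambda^i,\tau^i)=(\lambda^*,0).\tag{2}
$$

Suppose that $x^*$ is in the relative interior of an edge. While this edge survives, $g^i(x^*)$ is a constant greater than $f^*$, and $\beta^i\ge g^i(x^*)$. By Lemma 2.2, an endpoint is eventually replaced. The child contains $x^*$, so (1) forces $K$ to consist of the two endpoints. By (2), $u_K=x^*$.

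Suppose therefore that $x^*$ is a vertex of some member. From then on $x^*\notin J^i$, by (2) and $|J^i|\ge2$. All later $x^i$ thus lie in the facet of that member opposite to $x^*$, contrary to Lemma 2.2. □

## 3 Encoding of a counter machine

Fix a two-counter machine for which halting, given the initial counter values, is undecidable [10]. Fix also $k$.

- If $k\in\{2,\infty\}$, let $p=1$ and $q=49$.
- Otherwise, let $p=k-2$, and let $q\ge49$ be the least integer congruent to 1 modulo both 6 and $k-1$.

Put

$$
n=3+p+q,\qquad G=2^{(q-9)/2}.
$$

We use positive rational parameters $\delta,\eta,\alpha,L,\varepsilon$ and an integer $r_0$, **chosen in this order and independently of the input**. The first five are sufficiently small, except that $L$ is sufficiently large when $k=2$. The last is sufficiently large.

Constants implied by $O(\cdot)$ and $\asymp$ never depend on $\varepsilon$, $r_0$, the time index or the input. Those in $O(\delta)$, $O(\eta)$, $O(\alpha)$, $O(L)$ and $O(1/L)$ depend only on $k$, the machine and earlier parameters. A function is *piecewise linear* if it is a difference of two maxima of finitely many rational linear forms.

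A PERIODIC SEQUENCE

Let $S$ be the shift $(S\xi)_t=\xi_{t-1}$, and let

$$
Q(S)=1+2S+2S^2+S^3,\qquad P(S)=(1-2S)Q(S)=1-2S^2-3S^3-2S^4 .
$$

With a cyclic permutation $\Pi$ of three coordinates, define

$$
e_t=(-1)^t(1,1,1)+\Pi^t(1,-1,0),\qquad y_t=2^{-t}e_t .
$$

The sequence $e$ has period six, spans $\mathbb R^3$, and satisfies $Qe=0$. Moreover,

$$
\langle e_t,e_{t+m}\rangle=5,\,-4,\,2,\,-1\quad\text{for } m=0,1,2,3.\tag{3}
$$

Let $N$ be the gauge of $\operatorname{conv}\{e_0,\dots,e_5\}$, so that $N(e_t)=1$. The points $y_{t-1},\dots,y_{t-4}$ span a tetrahedron in which the origin and $y_t$ have the respective weights

$$
\mu=(8,8,4,1)/21,\qquad\nu=(0,4,3,1)/8 .
$$

Every solution of $P\xi=0$ is uniquely of the form $\xi_t=A2^t+\sigma(e_t)$, with $\sigma$ a linear form. The solution with values $0,0,0,1$ at times $t-3,\dots,t$ has $A=(8/21)2^{-t}$. Its form, denoted by $\pi_t$, satisfies

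$$
(\pi_t(e_t),\dots,\pi_t(e_{t+5}))=(13,-16,10,-1,-2,-4)/21 .\tag{4}
$$

In the tetrahedron above, the weight of a point $y$ on $y_{t-1}$ is $\mu_1+2^{t-1}\pi_{t-1}(y)$.

THE REGISTERS

Represent a configuration by a point of $[0,1]^3$: the first coordinate is a rational label of the state, and a counter with value $m$ is stored as $2^{-m}$. For $r\ge r_0$, let $\gamma_r$ be the configuration after $r-r_0$ steps, a halted machine staying where it is. Put $\vartheta_r=G^{-r}$, $b_{r_0}=0$, and

$$
b_{r+1}=\max\{Gb_r,\ \vartheta_r\cdot[\gamma_r\text{ is halted}]\},
$$

$$
h_r=(h_r^0,\dots,h_r^5)=(1+\vartheta_r-\delta b_r)(1,\dots,1)+(0,\ \vartheta_r,\ \vartheta_r\gamma_r,\ -\delta b_r).
$$

If the machine never halts, then $b\equiv0$. Otherwise $b_{r^*}=1$ for exactly one $r^*$, and $r^*>2r_0$.

There is a piecewise linear map $\Phi$, independent of the input and of $r_0$, with $h_{r+1}=\Phi(h_r)$. Indeed, $h_r$ is an invertible linear image of $(1,\vartheta_r,\vartheta_r\gamma_r,b_r)$. A machine step is affine on each box $\{\text{state}\}\times I\times I'$ with $I,I'\in\{[0,\frac12],\{1\}\}$. Hence $\vartheta_{r+1}\gamma_{r+1}$ and $\vartheta_r[\gamma_r\text{ is halted}]$ are linear in $(\vartheta_r,\vartheta_r\gamma_r)$ on the cones $C_i$ over these boxes. The cones meet only at the origin. Linear forms $l_i$ prescribed on them are therefore restrictions of $\max_i\{l_i-\Lambda\operatorname{dist}_1(\cdot,C_i)\}$ for large $\Lambda$, where $\operatorname{dist}_1$ is the $\ell_1$-distance.

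Since $q$ is prime to 6,

$$
B(S)=\sum_mB_mS^m=(1-2^qS^q)\,Q(S^q)/P(S)
$$

is a polynomial of degree $4q-4$. It plays the role of a discrete exponential B-spline. Split $\{0,\dots,q-1\}$ into six intervals of at least eight indices each, numbered $0,\dots,5$ from the left. Let $i(j)$ be the number of the interval containing $j$, and define

$$
\xi^i_t=-\frac1{2^q-1}\sum_rh^i_rB_{t-rq},\qquad z_t=\bigl(\xi^{i(j)}_{t-j}\bigr)_{j=0}^{q-1}\in\mathbb R^q .
$$

We always write $t=rq+j$ with $0\le j<q$, and say that $t$ is in *round* $r$. With $Y=Qh$, the definition of $B$ gives

$$
(Q\xi^i)_t=-\frac{2^jY^i_r}{2^q-1},\qquad (Pz)_t=R_t\,\mathbf i_j,\qquad R_t=\frac{2^qY^{i(j)}_{r-1}-Y^{i(j)}_r}{2^q-1},\tag{5}
$$

where $\mathbf i_j$ is the $j$th unit vector.

Let $t_0=(r_0+6)q$. Let $T=(r^*+1)q+1$ if the machine halts, and $T=\infty$ otherwise. Statements about time $T$ apply only when $T$ is finite. Call $t$ *active* if $t_0-q-4\le t<T$.

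For active $t$ we have $z_t=\bar z_t+O(\delta)$, where $\bar z$ is obtained by setting every $h_r^i=1$. The vectors $\bar z_t$ are cyclic shifts of one another and satisfy $(P\bar z)_t=6\,\mathbf i_j$. Let $\zeta(z)=\sum_lz_l$. Since $P(1)=-6$, we have $\zeta(\bar z_t)=-1$.

The next lemma turns the machine into a single convex function.

**Lemma 3.1.** *There are a convex piecewise linear function $\Psi$ and a constant $c_1$, depending only on $k$, $\delta$ and the machine, such that for every active $t=rq+j$ and every $z'\in\mathbb R^q$,*

$$
\Psi(z_t+z')\ge\Psi(z_t)+\|z'\|_1-c_1\sum_{l\ne j}\max\{0,-z'_l\}.
$$

*Proof.* The terms of $\xi^i$ in round $r$ depend linearly on $h^i_{r-3},\dots,h^i_r$. We first show that any four consecutive ones determine these four numbers.

Suppose that four such terms vanish. Shift indices so that $r=3$, set the other $h$'s to zero, and replace all later terms of $\xi^i$ with zero. The generating polynomial then satisfies $P(S)\xi(S)=X(S^q)$, where $X$ is the part of degree at most three of

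$$
-(2^q-1)^{-1}(1-2^qS)\,Q(S)\sum_{m=0}^3h_m^iS^m .
$$

The four roots of $P$ have distinct $q$th powers. Hence $X=0$, and so $h^i_0=\dots=h^i_3=0$.

Each of the six intervals contains four consecutive indices on one side of $j$. The corresponding coordinates of $z_t$ are consecutive terms of $\xi^i$, all in round $r$ or all in round $r-1$. In either case they determine $h^i_{r-1},h^i_{r-2},h^i_{r-3}$, by linear formulas depending only on $j$. Since $h_r=\Phi(h_{r-1})$, the $j$th coordinate of $z_t$ equals $\psi_j^+(z_t)-\psi_j^-(z_t)$, where $\psi_j^\pm$ are convex piecewise linear functions not involving the $j$th coordinate.

With indices modulo $q$, define linear forms in $z=(z_l)$ by

$$
I_l=z_l-2z_{l+2}-3z_{l+3}-2z_{l+4},\qquad H_j=5I_j+4(I_{j-2}+I_{j-3}+I_{j-4})+23\zeta .
$$

The coefficients of $H_j$ at positions $j-4,\dots,j+4$ are $27,27,19,3,0,3,5,8,13$, and all others are 23. Also, $I_l(\bar z_t)$ is 6 for $l=j$ and zero otherwise. Hence $H_j(z_t)\ge H_l(z_t)+5$ for $l\ne j$. Let

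$$
\Psi_j=|z_j-\psi_j^++\psi_j^-|+\psi_j^++\psi_j^-+\Lambda H_j=\max\{z_j+2\psi_j^-,\ 2\psi_j^+-z_j\}+\Lambda H_j ,
$$

and $\Psi=\max_l\Psi_l$.

The active $z_t$ are bounded, so $\Psi(z_t)=\Psi_j(z_t)$ for large $\Lambda$. If $\Lambda'$ is an $\ell_1$-Lipschitz constant of all $\psi_l^\pm$, then

$$
\Psi_j(z_t+z')-\Psi_j(z_t)\ge|z_j'|+(3\Lambda-4\Lambda')\sum_{l\ne j}|z'_l|-54\Lambda\sum_{l\ne j}\max\{0,-z'_l\}.
$$

Taking also $3\Lambda\ge4\Lambda'+1$ proves the lemma. □

Halting will be detected by a change of slope. Let $A_t$ and the linear form $\sigma_t$ be determined by

$$
-\zeta(z_{t'})=A_t2^{t'}+\sigma_t(e_{t'}),\qquad t'=t-4,\dots,t-1,\tag{6}
$$

and let $c=17/7-\delta/3$.

**Lemma 3.2.** *For $t_0\le t\le T$, we have $\sigma_t(e_{t+m})\le1$ for $m=1,\dots,5$. Moreover,*

$$
c+\delta/4\le\sigma_t(e_t)\le c+\delta/2\quad\text{if }t<T,\qquad\qquad\sigma_T(e_T)\le c-\delta/4 .
$$

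*Proof.* The form $\sigma_t$ is linear in the sequence $h$. The constant part of $h$ contributes the values $(17,-15,5,3,-1,-9)/7$ at $e_t,\dots,e_{t+5}$. The terms with the factor $\vartheta_r$ contribute less than $\delta/1000$ in absolute value, since $r_0$ is large. The terms with $b_r$ contribute $-\sum_{t'<t}R^b_{t'}\pi_{t'}$, where $R^b$ is the corresponding part of $R$ in (5).

We have $b_{r-1}\le b_r/G$, and hence $b_r\le(Qb)_r\le(1+3/G)b_r$. It follows that $|R^b_{t'}|\le4\delta b_r/G$ in round $r$. By (4), all rounds up to $r^*$ together contribute at most $8q\delta/G<\delta/1000$ to each value. This settles the case $t<T$.

For $t=T$, there is one more term, at $t'=(r^*+1)q$. It has $i(j)=0$, and (5) gives $|R^b_{t'}+\delta|<\delta/1000$. By (4), $\sigma_T(e_T)\le17/7-16\delta/21+\delta/100\le c-\delta/4$. The other five values remain below 1. □

We now assemble the points that the algorithm will visit, up to positive factors. In $\mathbb R^n=\mathbb R^3\times\mathbb R^p\times\mathbb R^q$, let

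$$
a_t=2^{-t}(e_t,\ w_t\mathbf 1,\ z_t),\qquad w_t=-1-\eta\Psi(z_t).
$$

With $V=Pw$, we have

$$
d_t:=a_t-\sum_{m=1}^4\nu_ma_{t-m}=2^{-t}(0,\ V_t\mathbf 1,\ R_t\mathbf i_j).\tag{7}
$$

For $t_0-q\le t<T$, note that $V_t=6+O(\eta)$ and $R_t=6+O(\delta)$. The following monotonicity is needed only for $k=2$.

**Lemma 3.3.** *Let $E_r=\vartheta_r+\delta b_r$. If $t_0-q\le t=rq+j<T$, $t'>t$ and $t'\equiv t\pmod q$, then*

$$
V_{t'}-R_{t'}V_t/R_t\ge E_r/(8G).
$$

*Proof.* The definitions give

$$
E_r/2\le h^i_r-h^i_{r+1}\le2GE_r,\qquad E_r/G\le E_{r+1}\le GE_r .
$$

Thus each decrement of $h^i$, and hence of $Y^i$, is at most $4G^2\le2^{q-1}$ times the preceding one. By (5), $R_t-R_{t+q}\ge E_r/(4G)$.

On the other hand, $V_t-6$ is $\eta$ times a Lipschitz function of $h_{r-5},\dots,h_r$ that depends only on $j$. Therefore $|V_t-V_{t+q}|=O(\eta)E_r$. Both estimates hold for every $t\ge t_0-q$, including those beyond $T$. Sum them over the rounds from $t$ to $t'$, and use

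$$
V_{t'}-R_{t'}V_t/R_t=(V_{t'}-V_t)+(R_t-R_{t'})V_t/R_t ,
$$

where $V_t/R_t$ is close to 1. □

## 4 Construction of the quadratic program

We write $x=(y,w,z)$ and let $|x|$ be the Euclidean norm in these coordinates. The instance is handed to the algorithm in the coordinates $(y,\alpha w,\alpha^2z)$. Hence the norm in the ω-k-section rule is given by

$$
\|x\|^2=|y|^2+\alpha^2|w|^2+\alpha^4|z|^2 .
$$

Gradients and other distances refer to $|\cdot|$. Let $\bar w$ be the mean of the coordinates $w_i$ of $w$, and let

$$
\ell(x)=\zeta(z)+\frac1L\sum_iw_i,\qquad
\ell_0(x)=\begin{cases}\ell(x)&\text{if }k=2,\\ \zeta(z)&\text{otherwise.}\end{cases}
$$

The objective function is

$$
f(x)=f(0)+c\bar w-\ell_0(x)+\ell_0(x)^2+\varepsilon|x|^2,
$$

where the rational constant $f(0)$ is so large that $f\ge1$ everywhere. In particular, $M\ge1$.

Let $\theta_i(x)=w_i+N(y)+\eta\Psi(z)$, and define the polyhedral cone

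$$
C=\{x\mid\theta_i(x)\le0\text{ for all }i,\quad\zeta(z)\ge2\bar w,\quad\|z\|_\infty\le-(1+\|\bar z_0\|_\infty)\bar w\}.
$$

It contains $a_t$ for every active $t$. On $C$, we have $\bar w\le0$ and $|x|\le-c_2\bar w$, with $c_2$ depending only on $k$. Indeed, the last constraint bounds $z$. The mean of the first $p$ constraints then bounds $y$, and the individual ones bound each $w_i$ from above, hence also from below.

For $t_0\le t\le T$, let $\Delta_t$ be the convex hull of the following $n+1$ points.

- The *near* vertices are $v_{t-1},\dots,v_{t-4}$, where $v_t=a_t/(1+\ell(a_t))$.
- The *far* vertices are $W_1,\dots,W_p,Z_0,\dots,Z_{q-1}$. Here $W_i$ is $L$ times the unit vector of $w_i$. If $k\ne2$, then $Z_l=(0,0,\mathbf i_l)$. If $k=2$, then $Z_l=d_{t'}/\ell(d_{t'})$, where $t'\in[t-q,t-1]$ is congruent to $l$ modulo $q$.

The far vertices have nonnegative coordinates, satisfy $\ell=1$, and form a uniformly well-conditioned basis of the subspace $y=0$. We set

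$$
\Delta^1=\Delta_{t_0},\qquad D=\Delta^1\cap C .
$$

From now on, $s=2^{-t}$ and $\varphi_t(x)=\sigma_t(y)+c\bar w$. Since $r_0$ is chosen last, $s\le\varepsilon$.

**Lemma 4.1.** *Let $t_0\le t\le T$.*

*(a) The set $\Delta_t$ is a simplex with the origin in its interior. The weight functions of its near and far vertices have gradients $O(1/s)$ and $O(1)$, respectively. The origin has weight $\mu_m+O(s)$ on $v_{t-m}$. If $t=T$, it has weight $\asymp s$ on each far vertex.*

*(b) If $t<T$, then $v_t\in C\cap\Delta_t$ and $\Delta_{t+1}\subset\Delta_t$. The support of $v_t$ is*

$$
\{v_{t-2},v_{t-3},v_{t-4},W_1,\dots,W_p,Z_j\}.
$$

*Its near weights are $\nu_m+O(s)$. Its far weights are $\asymp s$, except that for $k=2$ the weight on $W_1$ lies between positive multiples of $sG^{-t/q}$ and $s$.*

*(c) For the simplex $\Delta_t$, the gradient of $g-\varphi_t$ is $O(\varepsilon)$ if $k\neq2$, and $O(1/L)+O(\varepsilon)$ if $k=2$.*

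*Proof.* Write the weights of $y$ in the tetrahedron $y_{t-1},\dots,y_{t-4}$ as $\mu_m+l_m(y)$, with linear $l_m$. Put

$$
\kappa_m(x)=\mu_m(1-\ell(x))+l_m(y),\qquad \widetilde x=x-\sum_m\kappa_m(x)a_{t-m}.
$$

Then $\sum_m\kappa_m=1-\ell$, and $\widetilde x$ has zero $y$-part. Consequently, the weight of $x$ on $v_{t-m}$ is $\kappa_m(x)(1+\ell(a_{t-m}))$, and its far weights are the coefficients of $\widetilde x$ in the basis of far vertices. This gives the gradient bounds and the near weights.

For the origin,

$$
\widetilde 0=-\sum_m\mu_ma_{t-m}=-\tfrac{16}{21}\,s\,\bigl(0,\ (Qw)_{t-1}\mathbf 1,\ (Qz)_{t-1}\bigr).\tag{8}
$$

Its $w$-coordinates are $(32/7+O(\eta))s$. By (5), its $z$-coordinates are positive and of order $s$, with constants depending only on $q$. This proves (a), apart from the weight on $W_1$ when $k=2$.

For that weight, (7) gives $\sum_m\mu_m(a_{t+1-m}-a_{t-m})=\mu_1d_t$. Also $a_t\to0$ geometrically, because $G<2^q$. Hence $\widetilde0=\mu_1\sum_{t'\ge t}d_{t'}$. If $t''\in[t-q,t-1]$ is congruent to $t'$, the coefficient of $W_1$ in $d_{t'}$ is

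$$
2^{-t'}(V_{t'}-R_{t'}V_{t''}/R_{t''})/L,\tag{9}
$$

which is positive by Lemma 3.3. For $t'=t=T$, it is at least a positive multiple of $s$, since $E_{r^*}\ge\delta$.

For (b), we have $\kappa_m(v_t)=\nu_m/(1+\ell(a_t))$ and $\widetilde v_t=d_t/(1+\ell(a_t))$. The claims about weights follow from (7), (9) and Lemma 3.3. If $k=2$, the new far vertex $d_t/\ell(d_t)$ is the centroid of $W_1$ and $Z_j$ under the weights of $v_t$. So all vertices of $\Delta_{t+1}$ lie in $\Delta_t$.

For (c), a near vertex $v=a/(1+\ell(a))$ satisfies

$$
(1+\ell(a))(f(v)-f(0))=c\bar w(a)-\ell_0(a)+O(s^2).
$$

A far vertex $v$ has $\ell_0(v)\in\{0,1\}$, so $f(v)-f(0)=c\bar w(v)+O(\varepsilon)$. Up to an affine function with gradient $O(\varepsilon)$, we thus have $g(x)=c\bar w-\sum_m\kappa_m(x)\ell_0(a_{t-m})$. By (6),

$$
-\sum_m\kappa_m(x)\zeta(a_{t-m})=A_t(1-\ell(x))+\sigma_t(y),\qquad A_t=O(s).
$$

When $k=2$, the remaining part $w/L$ of $\ell_0$ adds a gradient $O(1/L)$. □

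On $\Delta^1$ we have $\bar w\ge-O(2^{-t_0})$, so $|x|=O(2^{-t_0})$ on $D$. On $C$, the constraint $\zeta\ge2\bar w$ gives

$$
c\bar w-\ell_0(x)\le\bar w/4\le-|x|/(4c_2).
$$

This dominates the quadratic terms of $f$ on $D$. Therefore **the origin is the unique optimal solution**, and Lemma 2.3 applies.

We complete the instance by taking $o$ to be a negative rational multiple of $(0,\mathbf 1,0)$ small enough to be interior to $\Delta^1$. It is also interior to $C$. The vertices of $\Delta^1$ involve only the first few machine steps, so the instance is computable from the input.

SOLUTION OF THE RELAXED PROBLEM

Define the *target* by $x_t=v_t$ for $t<T$, and $x_T=0$.

**Lemma 4.2.** *There are positive constants $c_3,c_4$, independent of $\alpha$, $L$, $\varepsilon$, $r_0$ and the input, such that for $t_0\le t\le T$,*

$$
\varphi_t(x)\le\varphi_t(x_t)-c_3|x-x_t|+c_4\operatorname{dist}(x,C),\qquad\forall x\in\Delta_t .
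$$

*Proof.* Let $t=T$. Lemma 3.2 gives $\sigma_T\le(c-\delta/4)N$. On $C$, we have $N(y)\le-(1+O(\eta))\bar w$, and hence

$$
\varphi_T(x)\le\delta\bar w/8\le-\delta|x|/(8c_2).
$$

For general $x$, apply this to its projection on $C$.

Now let $t<T$. Write $x-v_t=x'=(y',w',z')$ and $\pi=\pi_{t-1}$. The function $\kappa_1$, and the $z_l$-coordinates of $\widetilde x$ for $l\ne j$, are nonnegative on $\Delta_t$ and vanish at $v_t$. Therefore

$$
\pi(y')\ge-O(s)|x'|,\qquad z'_l\ge-c_5|y'|-O(s)|x'|\quad(l\ne j),\tag{10}
$$

where $c_5$ depends only on $q$. We estimate the increment from $v_t$ to $x$ of each term in

$$
\varphi_t=(\sigma_t-cN)(y)-c\eta\Psi(z)+\frac cp\sum_i\theta_i .
$$

Let $m_0=\frac{21}{16}(\sigma_t(e_t)-c)\in[\delta/4,\delta]$. By (4) and Lemma 3.2, the form $\sigma_t+m_0\pi$ equals $c$ at $e_t$ and is at most $c-1$ at the other five $e$'s. Writing $y$ as a nonnegative combination of the $e$'s with coefficient sum $N(y)$, we obtain

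$$
cN(y)-\sigma_t(y)-m_0\pi(y)\ge\operatorname{dist}(y,\mathbb R_+e_t)/\sqrt5 .
$$

The left-hand side vanishes at $v_t$. By (10), the increment of the first term is thus at most

$$
-\operatorname{dist}(y',\mathbb Re_t)/\sqrt5-m_0|\pi(y')|+O(s)|x'|\le-c_6\delta|y'|+O(s)|x'| .
$$

Here $c_6>0$ is absolute, because $\pi(e_t)=-16/21$.

By homogeneity, Lemma 3.1 applies at the $z$-part of $v_t$. With (10), it bounds the increment of the second term by

$$
-c\eta|z'|+O(\eta)|y'|+O(s)|x'| .
$$

For the third term, $\theta_i(v_t)=0$ and $\theta_i=-|\theta_i|+2\max\{\theta_i,0\}$. The last maximum is bounded by a constant times $\operatorname{dist}(x,C)$.

Finally, $|x'|$ is at most a constant times $|y'|+|z'|+\sum_i|\theta_i(x)|$. Adding the three estimates proves the lemma, since $\eta$ is small relative to $\delta$ and $r_0$ is chosen last. □

**Lemma 4.3.** *Let $\Delta\subset\Delta_t$ be an $n$-simplex containing $x_t$, and suppose $|\nabla(g-\varphi_t)|\le c_3/2$. Then the relaxed problem for $\Delta$ has a unique optimal solution, with $\tau=0$ and $\omega=x_t$.*

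*Proof.* Let $(\lambda,\tau)$ be feasible with $\tau<1$, and put $x=\sum_v\lambda_vv/(1-\tau)$. Since $(1-\tau)x+\tau o\in C$, we have $(1-\tau)\operatorname{dist}(x,C)\le\tau|o|$. By Lemma 4.2, the objective value $(1-\tau)g(x)-M\tau$ is at most

$$
(1-\tau)\Bigl(g(x_t)-\frac{c_3}2|x-x_t|\Bigr)-(M-c_4|o|)\tau .
$$

Here $g(x_t)\ge1$, $M\ge1$ and $|o|=O(2^{-t_0})$. The bound is therefore less than $g(x_t)$ unless $\tau=0$ and $x=x_t$. The solution with $\tau=1$ has negative value. □

## 5 Simulation by the simplicial algorithm

By Lemma 4.1(c), we may assume $|\nabla(g-\varphi_t)|\le c_3/4$ for $\Delta_t$. Its relaxed solution is then $x_t$. For finite $k$, several subdivisions are needed to merge the support of $x_t$, and we must show that the relaxed solution does not move in the meantime.

A merged vertex is called *near* if one of its constituents is near, and *far* otherwise. We call a merger of $K$ *harmless* in either of the following cases:

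- (i) $K$ consists of far vertices with $\ell_0=1$.
- (ii) $K$ consists of near vertices, possibly together with some $W_i$ if $k\ne2$.

The quantity in Lemma 2.1 is

$$
\Gamma=\sum_{v\in K}\lambda_v\bigl(\ell_0(v-u_K)^2+\varepsilon|v-u_K|^2\bigr).
$$

Far vertices have weight $O(s)$, and near vertices have norm $O(s)$. Moreover, $\ell_0(v-u_K)$ is zero in case (i) and $O(s)$ in case (ii). Hence $\Gamma=O(\varepsilon s)$ for a harmless merger.

By Lemmas 2.1 and 4.1, every $\chi_v$ has gradient $O(1/s)$. The only possible exception is $v=W_1$ when $k=2$ and $t<T$, and in that case we shall never follow the child replacing $W_1$. A harmless merger therefore changes $\nabla g$ by $O(\varepsilon)$. At most $n$ mergers reduce a support to one vertex. By Lemma 4.3, **$x_t$ remains the relaxed solution as long as the mergers since $\Delta_t$ have been harmless**.

THE CHOICE OF $K$

If $K$ contains a near vertex, then

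$$
\rho_K=s\,(\hat\rho_K+O(\alpha)).\tag{11}
$$

Here $\hat\rho_K$ is computed from the near members alone, with $v_{t-m}$ represented by the point $2^me_{t-m}$ of weight $\nu_m$ (of weight $\mu_m$ if $t=T$). Indeed, far members have $y=0$ and total weight $O(s)$. Their weighted sum is coordinatewise at most $\widetilde x_t$. Both $\widetilde x_t$ and the near vertices have size at most $s$ times a constant depending only on $k$.

If $K$ has one near member, then $\hat\rho_K=0$. If it has more, then $\hat\rho_K$ is at least a positive absolute constant, by affine independence.

Among sets of unmerged near vertices in the support, $\{v_{t-3},v_{t-4}\}$ is the unique maximizer of $\hat\rho$. This follows by direct computation from (3). With the weights $\nu$, it has $\hat\rho^{\,2}=164$, and every other set has $\hat\rho^{\,2}<121$. With the weights $\mu$, it has $\hat\rho^{\,2}=2624/25$, and every other set has $\hat\rho^{\,2}<73$.

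**Lemma 5.1.** *Let $3\le k<\infty$. Suppose that the relaxed solution is $x_t$, that no near vertices have been merged, and that the far part of the support consists of $W_1,\dots,W_{k-2}$ and one vertex in $\operatorname{conv}\{Z_l\}$. Then the rule chooses*

$$
K=\{v_{t-3},v_{t-4},W_1,\dots,W_{k-2}\}.
$$

*Proof.* There are only $k-1$ far vertices, so (11) applies to every candidate. Hence the near part of $K$ is $\{v_{t-3},v_{t-4}\}$, exactly one far vertex is omitted, and $\rho_K=\|u_K-v_{t-3}\|$.

Compare the stated set with the one omitting $W_i$. The two vectors $(u_K-v_{t-3})/s$ agree up to $O(s)$ in $y$ and in the $w$-coordinates other than $w_i$. By (7) and (8), their $w_i$-coordinates are as follows, up to $O(\eta)$.

| | $W_i$ included | $W_i$ omitted |
|---|---|---|
| $t<T$ | $10$ | $-2$ |
| $t=T$ | $88/5$ | $-8/5$ |

The $z$-coordinates contribute only $\alpha^4$ times a constant depending on $k$ to $\rho_K^2/s^2$. The stated set therefore wins by a margin of order $\alpha^2$. □

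**Lemma 5.2.** *If $t_0\le t<T$, repeated subdivision of $\Delta_t$ leads to $\Delta_{t+1}$, through simplices whose relaxed solutions have $\tau=0$.*

*Proof.* If $k=\infty$, the child in which $v_t$ replaces $v_{t-4}$ is $\Delta_{t+1}$.

Let $3\le k<\infty$. Lemma 5.1 applies, and the merger is harmless. Follow the child replacing $v_{t-4}$. The support of $v_t$ now has three members, so the next subdivision point is $v_t$ itself. Replacing the merged vertex gives $\Delta_{t+1}$.

Let $k=2$. By Lemma 4.1(b), the pair $\{W_1,Z_j\}$ has $\rho$ at least a positive multiple of $G^{-t/q}\ge\sqrt s$. Every other pair has $\rho=O(s)$. Thus the far pair is merged first, harmlessly, and we follow the child replacing $Z_j$. Its far vertices are those of $\Delta_{t+1}$.

By (11), the rule next merges $v_{t-4}$ with $v_{t-3}$, and then the result with $v_{t-2}$. Both mergers are harmless. The last subdivision point is $v_t$. Replacing $v_{t-4}$, and then each time its successor, we arrive at $\Delta_{t+1}$. □

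**Lemma 5.3.** *If $T<\infty$, every chain of $n$ successive subdivisions starting from $\Delta_T$ contains a simplex that has the origin on an edge or as a vertex.*

*Proof.* The relaxed solution for $\Delta_T$ is the origin, with full support. If $k=\infty$, it is a vertex of every child.

Let $k=2$. By Lemma 4.1(a), any two far vertices of the support, merged or not, have $\rho$ bounded below by a positive constant. Hence the far vertices are first merged into one. By (11), the near vertices are then merged into one. All these mergers are harmless, whichever children are followed, and they leave a support of two vertices.

Let $3\le k<\infty$. Call a member of the support a *$Z$-group* if it is some $Z_l$ or a merger of such vertices. There are three kinds of candidates $K$.

- A set of $k$ $Z$-groups has $\rho_K\ge c_7\alpha^2$ by (8), where $c_7>0$ depends only on $k$.
- A set of far vertices containing some $W_i$ has $\rho_K=O(L)$. Indeed, $|W_i|=L$ and its weight is at least $4s/L$, so $|u_K|=O(L)$ by (8).
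- A set containing a near vertex has $\rho_K=O(s)$.

Thus $Z$-groups are merged, harmlessly, as long as there are at least $k$ of them. Since $q\equiv1\pmod{k-1}$, exactly one remains. Lemma 5.1 now gives another harmless merger, after which the support has four vertices. One more subdivision reduces it to at most two. □

**Theorem 5.4.** *Let $k\in\{2,3,\dots\}\cup\{\infty\}$. Consider the simplicial algorithm of [7] with ω-k-section, or the classical algorithm if $k=\infty$. Suppose that it runs with zero tolerance in exact arithmetic and uses basic solutions of the relaxed problems. Then it is undecidable whether the algorithm terminates on a given rational, strictly convex quadratic instance of dimension $n=3+p+q$. In particular, this holds with $n=53$ for $k=2,3,\infty$.*

*More precisely, the algorithm terminates on the instance of Section 4 if and only if the machine halts. This equivalence holds for every admissible $M$, every way of breaking ties, and every feasible initial incumbent.*

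*Proof.* Suppose that the machine does not halt. Lemma 5.2 yields an infinite chain of subdivisions through $\Delta_{t_0},\Delta_{t_0+1},\dots$. Every simplex of this chain has $\tau=0$ and contains the origin in its interior. By strict convexity,

$$
\beta\ge g(0)>f(0)=f^* .
$$

No such simplex is ever discarded, so the algorithm does not stop.

Suppose that the machine halts but the algorithm does not stop. Take a branch starting from $\Delta^1$. By Lemma 2.3, all its members contain the origin. The origin is interior to every simplex of the chain from $\Delta^1$ to $\Delta_T$, so it belongs to none of their siblings. The branch must therefore pass through $\Delta_T$. Lemma 5.3 now contradicts Lemma 2.3.

Since the instance is computable from the input of the machine, termination is undecidable. □

**Corollary 5.5.** *Under the assumptions of Theorem 5.4, fix computable rules for choosing a rational $M$ and breaking ties. No computable function of the instance bounds the number of iterations of all terminating runs in dimension $n$.*

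*Proof.* Otherwise, running the algorithm for that many iterations would decide termination. □

## 6 Concluding remark

Sufficient conditions for finiteness, such as those of Locatelli-Raber [9], cannot be extended to a decidable characterization, even for strictly convex quadratic functions in a fixed dimension. Limiting the number of subsimplices does not change this, nor does supplying the optimal solution as the first incumbent.

The result concerns zero tolerance only. With a positive tolerance, the algorithm of [7] always stops, by Corollary 4.5 of that paper. We have not treated variants with cutting planes or with the bounding process of [5]. We have also made no attempt to minimize the dimension, and the least $n$ for which termination is undecidable remains open.
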